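\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large The Price of Convex Constraints in Minimalist Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimalist Thompson Sampling (MINTS) puts a prior on the optimal arm and accounts for constraints on the mean rewards through profile likelihood. Without constraints, its regret with $K$ arms and $T$ rounds is $O(\sqrt{KT\log K})$. We show that a correct convex constraint can destroy this guarantee. With well-specified Gaussian rewards, the regret can be linear at horizons exponential in $K$, whatever the prior. We then determine how much tuning can recover. Over convex constraint sets of dimension $d$, the worst-case regret under the best prior and temperature is $\sqrt{dKT}$, up to a factor $\sqrt{\log K\log T}$. Two familiar models show the effects behind this rate. A Euclidean ball constraint can force regret of order $K\sqrt T/\log T$. In a fixed $d$-dimensional linear bandit with sub-Gaussian noise, every prior incurs regret of order at least $T^{1-4/(d+4)}/\log T$.
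\end{abstract}
\noindent{\bf Keywords:} Structured bandits, Thompson sampling, profile likelihood, regret lower bounds.

\section{Introduction}

A decision maker often knows something about how the rewards of different actions are related. Such knowledge should make learning easier, and at worst it can be ignored. An algorithm that accepts general constraints is therefore judged by how much it gains from a useful constraint and how little it loses from any other.

\citet{Wan25} proposed a simple algorithm of this kind, called Minimalist Thompson Sampling (MINTS). It multiplies a prior on the optimal action by the largest likelihood among feasible parameters that make the action optimal, and samples from the result. That paper proves a near-optimal regret bound for unconstrained bandits and reports large empirical gains from constraints. A sequel \citep{Wan26} proves that, for any correct constraint, the regret is almost surely at most the unconstrained Lai--Robbins rate as $T\to\infty$. Neither paper proves a finite-time bound under constraints. It is natural to expect the unconstrained bound to persist, and to improve when the constraint set has low dimension.

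We show that both expectations fail. The profile likelihood favors hypotheses that are free to fit noise, and a convex constraint can give that freedom only to the wrong hypotheses. In addition, many similar arms can crowd out the one arm that needs to be explored. The first effect costs a factor $d$ in the time needed to learn, the second costs a factor $K$, and the two multiply.

\paragraph{Main contributions} We obtain three kinds of results.
\begin{itemize}
\item (Exponential failure) For each temperature $\sigma$, there is a polytope of dimension at most $d$ on which every prior has regret $\gtrsim\min\{T,e^{cd/\sigma^2}\sqrt{dKT}\}$. This includes the correctly specified likelihood.
\item (Limit of tuning) There is a single polytope on which every prior and every temperature have regret $\gtrsim\sqrt{dKT}$. An upper bound for all $d$-dimensional constraints matches this up to logarithmic factors.
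\item (Examples) A Euclidean ball makes MINTS worse than its unconstrained version by a factor $\sqrt K$, up to logarithms. In a quadratic dose--response model, MINTS has no better regret exponent than a method that discretizes the doses and discards the model.
\end{itemize}

\paragraph{Related work} The closest results are the two guarantees of \citet{Wan25,Wan26}, restated in Section~\ref{sec-known}. The second paper also obtains the sharp asymptotic constant for unimodal bandits. It remarks that a prior on arms loses its advantage when the decision space is complex, as in combinatorial bandits. We know of no earlier finite-time lower bound specific to MINTS.

Standard Thompson sampling has known failures in high dimensions. \citet{HBa20} add up many small estimation biases to give linear Thompson sampling linear regret for an exponentially long time, under a mismatched prior or noise law. \citet{ZCo21} find exponential lower bounds in combinatorial bandits. \citet{Zha21} gives a finite class in which many models favor one uninformative action. Our construction shares the ideas of accumulating bias and of outnumbering the optimal action. Here, however, the bias comes from profiling, and the bound holds for a prior chosen with full knowledge of the constraint. Our upper bound inflates the variance by the dimension, as \citet{AGo13} do for linear bandits.

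The statistical effect is classical. Maximizing over many nuisance parameters can mislead \citep{NSc48,BLW99}, and least squares over a convex set can be far from minimax \citep{Cha14}. In a bandit the error also suppresses the observations that would correct it.

\paragraph{Outline} Section~\ref{sec-prelim} defines the problem and the algorithm. Section~\ref{sec-main} states the worst-case bounds and gives the construction. Section~\ref{sec-examples} treats the two examples, and Section~\ref{sec-discussion} lists open questions. All proofs are in the appendices.

\paragraph{Notation} Write $[K]=\{1,\dots,K\}$, $z_+=\max\{z,0\}$ and $\|w\|_V^2=w^\top Vw$. The indicator vector of $A\subseteq[K]$ is $\one_A$, and $\one=\one_{[K]}$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines, and $a\lesssim b$ means $a\le Cb$.

\section{Preliminaries}\label{sec-prelim}

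\subsection{Bandits with mean constraints}

An unknown mean vector $\mu$ lies in a known set $\Theta\subseteq\RR^K$. In round $t$ the agent pulls $x_t\in[K]$ and observes $y_t=\mu_{x_t}+\xi_t$, where the $\xi_t$ are independent $N(0,1)$ variables. The gaps are $\Delta_k=\max_j\mu_j-\mu_k$, and the regret is $\cR(T)=\sum_{t\le T}\Delta_{x_t}$.

Let $N_k(t)$ be the number of pulls of arm $k$ in the first $t$ rounds, and let $S_k(t)$ be the sum of their noises. A union bound over arms and pull counts shows that, with probability at least $1-2KT^{-3}$,
\begin{equation}\label{eqn-gauss}
|S_k(t)|\le3\sqrt{N_k(t)\log T}\qquad\text{for all }k\in[K],\ t\le T.
\end{equation}

\subsection{MINTS and its known guarantees}\label{sec-known}

Put $\|v\|_t^2=\sum_{s\le t}v_{x_s}^2$. The squared loss, centered at the truth, is
\begin{equation}\label{eqn-loss}
\ell_t(\theta)=\frac12\sum_{s\le t}\big[(y_s-\theta_{x_s})^2-\xi_s^2\big]
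=\frac12\|\theta-\mu\|_t^2-\sum_{s\le t}\xi_s(\theta-\mu)_{x_s}.
\end{equation}
Let $\Theta_k=\{\theta\in\Theta:\theta_k=\max_j\theta_j\}$. Given a prior $q$ on $[K]$ and a \emph{temperature} $\sigma>0$, MINTS draws $x_{t+1}$ from
\begin{equation}\label{eqn-mints}
Q_t(k)\propto q(k)\,e^{-\Lambda_t(k)/\sigma^2},\qquad\Lambda_t(k)=\inf_{\theta\in\Theta_k}\ell_t(\theta).
\end{equation}
The centering in \eqref{eqn-loss} cancels on normalization. We set $\inf\varnothing=\infty$ and consider only priors for which $Q_t$ is defined. The choice $\sigma=1$ is the correctly specified likelihood.

Two guarantees are known for the uniform prior. If $\Theta=\RR^K$ and $\sigma>1$, then \citep[Section 6]{Wan25}
\begin{equation}\label{eqn-wang}
\EE[\cR(T)]\le C_\sigma\bigg(\min\bigg\{\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k},\ \sqrt{KT\log K}\bigg\}+\sum_k\Delta_k\bigg).
\end{equation}
If $\Theta\ni\mu$ is arbitrary, $\sigma=1$ and the optimal arm is unique, then \citep[Theorem 4.3]{Wan26}
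\begin{equation}\label{eqn-as}
\limsup_{T\to\infty}\frac{\cR(T)}{\log T}\le\sum_{k:\Delta_k>0}\frac2{\Delta_k}\qquad\text{almost surely}.
\end{equation}

A lower bound that comes from one pull of an enormous gap would say nothing. We therefore restrict attention to sets on which the last term of \eqref{eqn-wang} is at most $\sqrt{KT}$.

\begin{definition}[Worst-case regret]
Let $\cC(d,K,T)$ be the family of nonempty compact convex sets $\Theta\subseteq\RR^K$ of affine dimension at most $d$ such that $\max_k\theta_k-\min_k\theta_k\le\sqrt{T/K}$ for every $\theta\in\Theta$. For MINTS with inputs $(\Theta,q,\sigma)$, define
\[
R_T(\Theta,q,\sigma)=\sup_{\mu\in\Theta}\EE[\cR(T)].
\]
\end{definition}

By \eqref{eqn-wang}, MINTS with $\sigma=2$ has regret $O(\sqrt{KT\log K})$ on every set in this family, provided that it is not told the constraint.

\section{Worst-case regret under convex constraints}\label{sec-main}

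Our main theorem shows what can happen when the constraint is supplied. It is proved in Appendix~\ref{sec-lower-proof}.

\begin{theorem}[Lower bounds]\label{thm-lower}
There are universal constants $c,C>0$ such that the following hold whenever $9\le d\le K$ and $T\ge CK^{10}$.
\begin{enumerate}
\item There is a polytope $\Theta\in\cC(d,K,T)$ such that, for every prior $q$ and every $\sigma>0$,
\[
R_T(\Theta,q,\sigma)\ge c\sqrt{dKT}.
\]
\item For every $\sigma>0$ there is a polytope $\Theta\in\cC(d,K,T)$ such that, for every prior $q$,
\[
R_T(\Theta,q,\sigma)\ge c\min\big\{T,\ e^{cd/\sigma^2}\sqrt{dKT}\big\}.
\]
\end{enumerate}
\end{theorem}

Part 2 suggests letting $\sigma^2$ grow with $d$. Doing so nearly attains the bound in Part 1, as we prove in Appendix~\ref{sec-upper-proof}.

\begin{theorem}[Upper bound]\label{thm-upper}
Let $d\ge1$, $2\le K\le T$ and $\Theta\in\cC(d,K,T)$. If $q$ is uniform and $\sigma^2\ge d\log T$, then $R_T(\Theta,q,\sigma)\le C\sigma\sqrt{KT\log K}$.
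\end{theorem}

\begin{corollary}[Best possible guarantee]
For $9\le d\le K$ and $T\ge CK^{10}$,
\[
c\sqrt{dKT}\ \le\ \sup_{\Theta\in\cC(d,K,T)}\ \inf_{q,\,\sigma}\ R_T(\Theta,q,\sigma)\ \le\ C\sqrt{dKT\log K\log T}.
\]
\end{corollary}

\begin{remark}[The two extremes]
For $d=K$ the rate is $K\sqrt T$, which exceeds \eqref{eqn-wang} by a factor $\sqrt{K/\log K}$. For constant $d$ the rate is still $\sqrt{KT}$. In comparison, phased elimination has regret $O(\sqrt{dT\log(KT)})$ in a $d$-dimensional model with bounded gaps \citep[Chapter 22]{LSz20}.
\end{remark}

We now describe the polytope. It has a gap parameter $\eps$, a scale $B=C_1K^2\log T$ with $C_1$ a large universal constant, and an offset $G$.

\begin{example}[The hard polytope]\label{example-hard}
Let $m=\lfloor(d-5)/2\rfloor$, so that $m\ge\max\{2,d/5\}$. Split $[K]$ into blocks $I$ and $D$, each of size at least $\lfloor K/2\rfloor$. Fix $P\subset I$ with $|P|=m$, and put $A=I\setminus P$. Let $U$ consist of all $u\in[-BK^2,1]^K$ such that
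\begin{enumerate}
\item[(i)] $u_k=0$ for $k\in D$;
\item[(ii)] $k\mapsto u_k+Bk^2$ is affine on $A$;
\item[(iii)] $u_k\le\eps$ and $u_k\le\eps(u_j+B)$ for all $k\in I$ and $j\in P$.
\end{enumerate}
Define $U'$ in the same way with the two blocks exchanged, and set
\[
\Theta=\operatorname{conv}\big(U\cup(U'+G\one)\big).
\]
Each $i\in I$ is the unique optimal arm of the vector $\mu^i\in U$ given by
\begin{equation}\label{eqn-instance}
\mu^i_k=\begin{cases}
0,&k\in D,\\
\eps-B(k-i)^2,&k\in A\cup\{i\},\\
1-B,&k\in P\setminus\{i\}.
\end{cases}
\end{equation}
\end{example}

Call the arms in $D$ \emph{decoys} and those in $P$ \emph{probes}. Under $\mu^i$, each suboptimal probe is pulled once and then dismissed. A constant fraction of these observations fall below $-B$. By (iii), they can be fitted more closely only if a decoy is optimal. The decoys thus gain order $d$ in log-likelihood, and order $d/\eps^2$ pulls of arm $i$ are needed to cancel the gain.

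The rest of the construction prevents the prior from helping. One block has at least half of the prior mass, and we use it for the decoys. Condition (ii) lets any arm of $A$ be optimal at the cost of two dimensions, so $i$ can be the lightest arm of the other block. Each of the required pulls then takes at least about $Ke^{cd/\sigma^2}$ rounds. Appendix~\ref{sec-prop-proof} makes this precise and proves the following statement, which underlies Theorem~\ref{thm-lower}.

\begin{proposition}\label{prop-trap}
There are universal constants $c,C,C_1,\eps_0>0$ with the following property. Let $9\le d\le K$, $T\ge CK^{10}$ and $\sqrt{dK/T}\le\eps\le\eps_0$. If $G$ is large enough in terms of $(d,K,T,\eps)$, the polytope of Example~\ref{example-hard} belongs to $\cC(d,K,T)$. Moreover, for every prior there is $\mu\in\Theta$ such that, whenever $\sigma^2\le2K^2\log T$,
\[
\PP\bigg(\cR(T)\ge c\min\Big\{\eps T,\ \frac{dK}{\eps}\,e^{cd/\sigma^2}\Big\}\bigg)\ge c.
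\]
\end{proposition}

\begin{remark}[Exponential delay]
Fix $\sigma\ge1$, and take $d=K$ large, $\eps=\eps_0$ and $T=\lfloor e^{cK/\sigma^2}\rfloor$. All nonzero gaps then lie between $\eps_0$ and $O(K^5)$. For $\sigma>1$, \eqref{eqn-wang} bounds the regret without the constraint by a polynomial in $K$. With the constraint, the regret is of order $T$ with constant probability. For $\sigma=1$, the example shows that \eqref{eqn-as} can take exponentially long to become accurate.
\end{remark}

\section{Two familiar examples}\label{sec-examples}

The polytope above was designed to defeat all tunings at once. Its two effects also occur separately in standard models with bounded means.

\subsection{A Euclidean ball}

Suppose that the means are known to lie within a given distance of a reference vector. Constrained least squares spends that distance on fitting the noise in $K-1$ suboptimal arms, and the estimate of the best arm stays near its reference value. The next result is proved in Appendix~\ref{sec-ball-proof}.

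\begin{theorem}[Ball constraint]\label{thm-ball}
There are universal constants $c_2,C>0$ such that the following holds. Let $T\ge3$, $C\log^2T\le K\le T^{1/3}$ and
\[
\Delta=\frac{c_2K}{\sqrt T\log T},\qquad\Theta=\{\theta\in\RR^K:\|\theta+\Delta e_1\|_2\le2\Delta\},\qquad\mu=\Delta e_1.
\]
MINTS with the uniform prior and any $\sigma\ge1$ has $\EE[\cR(T)]\ge c_2K\sqrt T/(2\log T)$. The same holds if the temperature $\sigma_t\ge1$ is chosen from past data in each round.
\end{theorem}

\subsection{A linear model}

Suppose that the agent picks one of two treatments and a vector of $p\ge1$ doses, so the decision space is $\mathcal X=\{0,1\}\times[0,1]^p$. The mean response is
\[
f_\theta(a,z)=\alpha_a+\beta_a^\top z+\gamma_a\|z\|_2^2,
\]
and the $d=2p+4$ coefficients range over $\Theta=[-2p,2p]^d$. MINTS is defined as in \eqref{eqn-mints}: its density with respect to the prior is proportional to $e^{-\Lambda_t(x)/\sigma^2}$, where $\Lambda_t(x)$ is the smallest loss among the $\theta$ for which $x$ maximizes $f_\theta$. This model does not depend on $T$. See Appendix~\ref{sec-linear-proof} for the proof of the following bound.

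\begin{theorem}[Linear model]\label{thm-linear}
Let $T\ge3$ and $\sigma\ge1$, and let the noise be $N(0,\nu^2)$ with $\nu^2\le\min\{1,\sigma^2/\log T\}$. For every prior on $\mathcal X$ there is $\theta^*\in\Theta$ under which
\[
\EE[\cR(T)]\ge c_d\,\frac{T^{1-4/(d+4)}}{\log T},
\]
where $c_d>0$ depends only on $d$.
\end{theorem}

The noise satisfies the 1-sub-Gaussian assumption of \citet{Wan25}, and it may have unit variance when $\sigma^2\ge\log T$. With a single dose the exponent is $3/5$, and it tends to one as $d$ grows. Optimistic algorithms have regret $O_d(\sqrt T\log T)$ in this model \citep{APS11}.

\begin{remark}[No gain from linearity]
A regular grid of mesh $h$ that includes the faces of the cube loses $O_d(h^2)$ per round. Running unconstrained MINTS on it with $h\asymp T^{-1/(p+4)}$ gives regret $O_d(T^{1-4/(d+4)}\sqrt{\log T})$ by \eqref{eqn-wang}. Supplying the linear model cannot improve this exponent.
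\end{remark}

\section{Discussion}\label{sec-discussion}

The unconstrained guarantee for MINTS does not extend to convex constraints. The best replacement is $\sqrt{dKT}$ up to logarithmic factors, and it requires a temperature that grows with the dimension. Several questions remain. First, our bounds differ by $\sqrt{\log K\log T}$, and we have no upper bound matching the exponential lower bound at fixed $\sigma$. Second, the results concern the worst case, so it would be useful to characterize the constraints under which \eqref{eqn-wang} survives. Finally, Theorems~\ref{thm-lower} and~\ref{thm-linear} treat posterior sampling at a constant temperature. They leave room for temperature schedules and for acquisition rules that use the geometry of the model.

\appendix

\section{Proofs of Section~\ref{sec-main}}

\subsection{Proof of Proposition~\ref{prop-trap}}\label{sec-prop-proof}

\subsubsection{Preparations}

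Both $U$ and $U'$ have dimension at most $m+2$, so $\Theta$ has dimension at most $2m+5\le d$. Every $\theta\in\Theta$ satisfies $\max_k\theta_k-\min_k\theta_k\le BK^2+1$, which is at most $\sqrt{T/K}$ when $T\ge CK^{10}$. Hence $\Theta\in\cC(d,K,T)$. Every $\Theta_k$ is nonempty, so $Q_0=q$.

MINTS is unchanged when $\Theta$ and $\mu$ are shifted by the same multiple of $\one$. After exchanging the blocks and shifting if necessary, we may assume that $q(D)\ge1/2$ and $\Theta=\operatorname{conv}(U\cup(U'+g\one))$ with $|g|=G$. Every $\theta\in\Theta$ has the form
\begin{equation}\label{eqn-rep}
\theta=(1-\lambda)u+\lambda u'+h\one,\qquad u\in U,\quad u'\in U',\quad\lambda\in[0,1],\quad h=\lambda g,
\end{equation}
where $u$ vanishes on $D$ and $u'$ vanishes on $I$.

Let $i$ minimize $q$ over $I$, and take $\mu=\mu^i$ from \eqref{eqn-instance}. Then
\begin{equation}\label{eqn-prior}
q(i)\le q(D)/|I|,\qquad|I|\ge\max\{4,K/3\}.
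\end{equation}
Every other arm has gap at least $\eps$. Put $P'=P\setminus\{i\}$ and $A'=A\setminus\{i\}$. The vector $\mu^-=\mu-\eps\one_{A\cup\{i\}}$ lies in $U$ and makes every decoy optimal.

\paragraph{The noise.} Generate the noise from independent i.i.d.\ $N(0,1)$ sequences, each read in order: one shared by all pulls in $D$, one shared by all pulls in $A'$, one for arm $i$, and one for each $j\in P'$. This gives the correct law for the process. Let $W_D(l)$ and $W_i(l)$ be the sums of the first $l$ entries for $D$ and $i$, and let $z_j$ be the first entry for $j\in P'$. Let $\cE$ be the event that the first two entries for $A'$ lie in $[-1,1]$ and
\begin{gather}
|W_D(l)|,\ |W_i(l)|\le\min\big\{\eps l+2/\eps,\ 3\sqrt{l\log T}\big\}\quad\text{for all }l\le T,\label{eqn-walk}\\
\sum_{j\in P'}z_j^2\le C_0m,\qquad\sum_{j\in P'}(-3-z_j)_+\ge2c_0m+100.\label{eqn-probes}
\end{gather}

For suitable universal $c_0$ and $C_0$ we have $\PP(\cE)\ge c$. To see this, apply Ville's inequality to the martingales $\exp(\pm2\eps W(l)-2\eps^2l)$, and use the Gaussian tail bound. This shows that \eqref{eqn-walk} fails with probability at most $4e^{-4}+4T^{-3}$. Next, set $c_0=\EE(-3-Z)_+/8$ with $Z\sim N(0,1)$. Since $m-1\le|P'|\le m$, the law of large numbers gives \eqref{eqn-probes} with probability at least $1/2$ for any $C_0\ge2$, once $m$ is at least a universal $m_0$. For $2\le m<m_0$, it suffices that every $z_j$ lies in $[-H-1,-H]$, where $H=103+2c_0m_0$ and $C_0=(H+1)^2$. The three requirements in $\cE$ are independent, so the claim follows.

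From now on we fix noise sequences in $\cE$. Probabilities refer to the randomization of MINTS.

\paragraph{Constants.} Put $\chi=(C_0+1)m$ and $n=\lfloor c_1m/\eps^2\rfloor$. We choose $c_1\le1$ small, then $\eps_0\le1/2$ small, then $C_1$ large, and then the constant in $T\ge CK^{10}$. In particular,
\[
\max\{16m,\ c_1m/(2\eps^2)\}\le n\le T/4.
\]
The offset $G$ is chosen last. We write $o(1)$ for a quantity that tends to zero as $G\to\infty$ with $(d,K,T,\eps)$ fixed. This convergence is uniform over priors, temperatures, histories and noise sequences in $\cE$.

\begin{definition}
A time $1\le t\le T$ is \emph{regular} if $x_1\in D$, no arm of $P'\cup A'$ has been pulled twice, at most two arms of $A'$ have been pulled, and $N_i(t)\le2n$. It is \emph{trapped} if, in addition, every arm of $P'$ has been pulled and $N_i(t)\ge n$.
\end{definition}

Fix a regular time $t$. Write $N=N_i(t)$, let $N_D\ge1$ count the decoy pulls, and abbreviate $W_i=W_i(N)$ and $W_D=W_D(N_D)$. Let $J$ be the set of pulled arms in $P'\cup A'$, and let $z_k$ be the noise observed at $k\in J$. Then $\sum_{k\in J}z_k^2\le\chi$.

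Suppose that $\theta\in\Theta$ has $\ell_t(\theta)\le B^2$. The summands of \eqref{eqn-loss} are bounded below independently of $G$, so the first summand is bounded above independently of $G$. Hence $\theta_{x_1}$ and $h$ are bounded independently of $G$. It follows that $\lambda=o(1)$ and $\theta=u+h\one+o(1)$. With $v=\theta-\mu$, we obtain
\begin{equation}\label{eqn-expand}
\ell_t(\theta)=\Big(\frac{N_Dh^2}2-W_Dh\Big)+\Big(\frac{Nv_i^2}2-W_iv_i\Big)+\sum_{k\in J}\Big(\frac{v_k^2}2-z_kv_k\Big)+o(1).
\end{equation}

\subsubsection{Reaching a trapped time}

\begin{lemma}\label{lem-regular}
At a regular time, the probability that the next pull is an arm of $P'\cup A'$ that breaks regularity is at most $1/(16T)$.
\end{lemma}

\begin{proof}
By \eqref{eqn-walk}, every decoy $k'$ satisfies
\[
\Lambda_t(k')\le\ell_t(\mu^-)\le\eps^2N/2+\eps|W_i|+3\le3m+5\le3K.
\]
Let $k\in P'\cup A'$ be an arm whose pull would break regularity, and take $\theta\in\Theta_k$ with $\ell_t(\theta)\le B^2$. Let $r$ be the largest of $|h|$ and the $|v_j|$ with $j\in J$. Applying $lv^2/2-Wv\ge lv^2/4-W^2/l$ to the nonempty terms of \eqref{eqn-expand} gives
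\[
\ell_t(\theta)\ge r^2/4-18\log T-\chi-1.
\]

Since $\theta_k\ge\theta_{x_1}=h+o(1)$ and $\mu_k\le1-B$, we have $v_k\ge B-2-r$. If $k\in J$, then $v_k\le r$. Otherwise $k\in A'$, and $J$ contains two distinct arms of $A'$. By (ii), $v$ is affine on $A$ up to $o(1)$, so extrapolation gives $v_k\le(2K-1)r+1$. In both cases $r\ge B/(4K)$.

Thus $\Lambda_t(k)\ge B^2/(64K^2)-18\log T-\chi-1$, and this also holds if no such $\theta$ exists. For large $C_1$ and $\sigma^2\le2K^2\log T$, the right side is at least $3K+\sigma^2\log(32T)$. The total posterior mass of these arms is therefore at most $1/(32Tq(D))\le1/(16T)$.
\end{proof}

\begin{lemma}\label{lem-probes}
The probability that arm $i$ is pulled $n$ times while some arm of $P'$ is still unpulled is at most $1/16$.
\end{lemma}

\begin{proof}
Let $j\in P'$ be unpulled at time $t$, and write $\theta\in\Theta_i$ as in \eqref{eqn-rep}. Replace $u_j$ by $\max\{u_j,u_i\}$. The new vector lies in $U$, because $\max_{k\in I}u_k$ is unchanged and the right sides in (iii) do not decrease. Since $u'$ vanishes on $I$, the resulting parameter has $\theta_j=\theta_i$, so it lies in $\Theta_j$. Its loss is unchanged.

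Hence $\Lambda_t(j)\le\Lambda_t(i)$. As $q(j)\ge q(i)$, we get $Q_t(j)\ge Q_t(i)$. The probability of $n$ pulls of $i$ before the first pull of $j$ is then at most $2^{-n}$, and $m2^{-n}\le1/16$.
\end{proof}

\subsubsection{The advantage of the decoys}

\begin{lemma}\label{lem-advantage}
At a trapped time, $\Lambda_t(k)\le\Lambda_t(i)-c_0m$ for every $k\in D$.
\end{lemma}

\begin{proof}
Let $\theta$ minimize $\ell_t$ over $\Theta_i$. Since $\ell_t(\theta)\le\ell_t(\mu)=0$, the expansion \eqref{eqn-expand} applies. Comparing arm $i$ with a decoy gives $u_i\ge-o(1)$. By (iii), $u_i\le\eps$ and $u_j\ge-B-o(1)$ for $j\in P'$. In terms of $v=\theta-\mu$,
\begin{equation}\label{eqn-feasible}
-\eps-o(1)\le v_i-h\le o(1),\qquad v_j\ge h-1-o(1)\quad(j\in P').
\end{equation}

\emph{Bounding the shift $h$.} The set $\Theta_i$ is convex and contains $\mu$, so the derivative of $\ell_t$ at $\theta$ in the direction $\mu-\theta$ is nonnegative. That is,
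\[
(N_Dh^2-W_Dh)+(Nv_i^2-W_iv_i)+\sum_{k\in J}(v_k^2-z_kv_k)\le o(1).
\]
Suppose that $|h|\ge4\eps$. Then \eqref{eqn-feasible} gives $2\eps\le|h|/2\le|v_i|\le3|h|/2$. By \eqref{eqn-walk}, the first term above is at least $-2|h|/\eps$, and the second is at least $Nh^2/8-3|h|/\eps$. The third is at least $-\chi/4$. Hence $Nh^2\le40|h|/\eps+4\chi$. In all cases, therefore,
\[
|h|\le4\eps+\frac{40}{\eps N}+2\sqrt{\chi/N}.
\]
At a trapped time, $c_1m/2\le\eps^2N\le2c_1m$. For small $\eps_0$, it follows that
\begin{equation}\label{eqn-shift}
|h|\le1,\qquad\eps N|h|\le40+C\sqrt{c_1}\,m,
\end{equation}
where $C$ does not depend on $c_1$.

\emph{A competitor in $\Theta_k$.} Let $w$ equal $0$ on $D$ and $\mu-2\eps$ on $A\cup\{i\}$, and put
\[
w_j=\mu_j+\max\{z_j-h,-2\},\qquad j\in P'.
\]
For large $C_1$, all coordinates of $w$ in $I$ lie in $[-BK^2,-\eps]$. Also $w_j+B\ge-1$ on $P$. Thus $w\in U$, and every decoy is optimal under $w$. Choose $w'\in U'$ under which $k$ is optimal, using the analogue of \eqref{eqn-instance}. With the same $\lambda$ and $h$ as for $\theta$, set
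\[
\tilde\theta=(1-\lambda)w+\lambda w'+h\one\in\Theta_k.
\]
Then $\tilde\theta=w+h\one+o(1)$, so \eqref{eqn-expand} also holds for $\tilde\theta$. Up to $o(1)$, the vector $\tilde v=\tilde\theta-\mu$ equals $h-2\eps$ on $A\cup\{i\}$ and $\max\{z_j,h-2\}$ at $j\in P'$.

We bound $\ell_t(\tilde\theta)-\ell_t(\theta)$ term by term, omitting $o(1)$. The decoy terms cancel. By \eqref{eqn-walk}, \eqref{eqn-feasible} and \eqref{eqn-shift}, arm $i$ contributes
\[
(\tilde v_i-v_i)\Big(N\,\frac{\tilde v_i+v_i}2-W_i\Big)\le2\eps\big(N|h|+3\eps N+2/\eps\big)\le84+C\sqrt{c_1}\,m.
\]
Each of the at most two arms in $J\cap A'$ contributes at most $(|h|+2\eps+1)^2/2\le9/2$. Each $j\in P'$ contributes
\[
\frac{(\tilde v_j-z_j)^2-(v_j-z_j)^2}2\le\frac{(h-2-z_j)_+^2-(h-1-z_j)_+^2}2\le-(h-2-z_j)_+\le-(-3-z_j)_+.
\]
By \eqref{eqn-probes}, the total is at most $C\sqrt{c_1}\,m-2c_0m-7+o(1)$. This is at most $-c_0m$ for small $c_1$ and large $G$.
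\end{proof}

\subsubsection{Final steps}

Put $\rho=e^{-c_0m/\sigma^2}/|I|$ and $M=\lfloor n/(16\rho)\rfloor\ge n/(32\rho)$. By Lemma~\ref{lem-advantage} and \eqref{eqn-prior}, $Q_t(i)\le\rho\,Q_t(D)$ at every trapped time.

Consider the trapped times $t<T$ at which fewer than $M$ decoy pulls have occurred. At most $M$ of them are followed by a decoy pull. If $X$ of them are followed by a pull of $i$, then $\EE X\le\rho M\le n/16$, and so $\PP(X\ge n)\le1/16$.

With probability at least $1/2-3/16$, we have $x_1\in D$, neither of the events in Lemmas~\ref{lem-regular} and~\ref{lem-probes} ever occurs, and $X<n$. Suppose that this happens. If $N_i(T)\ge2n$, then pulls $n+1,\dots,2n$ of arm $i$ all follow trapped times. Since $X<n$, at least $M$ decoy pulls have occurred. If instead $N_i(T)<2n$, at least $T/2$ pulls are suboptimal. In both cases
\[
\cR(T)\ge\eps\min\{T/2,M\}\gtrsim\min\Big\{\eps T,\ \frac{dK}\eps\,e^{c_0d/(5\sigma^2)}\Big\}.
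\]
Together with $\PP(\cE)\ge c$, this proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm-lower}}\label{sec-lower-proof}

\paragraph{Part 1.} Take $\eps=\sqrt{dK/T}$, which is at most $\eps_0$ when $T\ge CK^{10}$. Proposition~\ref{prop-trap} covers $\sigma^2\le2K^2\log T$.

For larger $\sigma$, use the same $\mu$ and $\mu^-$, and put $\beta=9K\log T$. If \eqref{eqn-gauss} holds at time $t$, the Cauchy--Schwarz inequality gives $|\sum_{s\le t}\xi_sv_{x_s}|\le\sqrt\beta\,\|v\|_t$ for all $v$. Hence $-\beta/2\le\ell_t(\theta)\le\|\theta-\mu\|_t^2+\beta/2$. For every decoy $k$,
\[
\Lambda_t(k)-\Lambda_t(i)\le\|\mu^--\mu\|_t^2+\beta\le dK+9K\log T\le\sigma^2.
\]
By \eqref{eqn-prior}, $Q_t(i)\le(e/4)Q_t(D)$, so $Q_t(i)\le1/2$. Since \eqref{eqn-gauss} has probability at least $1/2$, the expected regret is at least $\eps T/4=\sqrt{dKT}/4$.

\paragraph{Part 2.} If $\sigma^2\ge d$, the claim follows from Part 1. Otherwise apply Proposition~\ref{prop-trap} with $\eps=\min\{\eps_0,\ e^{cd/(2\sigma^2)}\sqrt{dK/T}\}$, where $c$ is the constant of that proposition. The minimum there equals $\eps T$, which gives the claim.\qed

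\subsection{Proof of Theorem~\ref{thm-upper}}\label{sec-upper-proof}

We use Theorem 1 of \citet{APS11} in the following form, obtained by bounding the determinant in that theorem.

\begin{lemma}\label{lem-selfnorm}
Let $\phi_s\in\RR^d$ be predictable with $\|\phi_s\|_2^2\le a$, and let $\xi_s$ be conditionally $\nu$-sub-Gaussian. Fix $\kappa>0$, and put $V_t=\kappa I_d+\sum_{s\le t}\phi_s\phi_s^\top$. With probability at least $1-\delta$, for all $t\le T$ and $w\in\RR^d$,
\[
\Big(\sum_{s\le t}\xi_s\phi_s^\top w\Big)^2\le\nu^2\big[d\log(1+aT/\kappa)+2\log(1/\delta)\big]\,\|w\|_{V_t}^2.
\]
\end{lemma}

Form a matrix whose columns are an orthonormal basis of the span of $\Theta-\mu$, and let $\phi_s$ be its row $x_s$. Apply the lemma with $a=1$, $\kappa=1/(8T)$ and $\delta=1/T$.

For $v\in\Theta-\mu$, every coordinate is within $2\sqrt{T/K}$ of $v_{x_1}$. So for $t\ge1$ we have $\|v\|_2^2\le2K\|v\|_t^2+8T$, and therefore $\|v\|_t^2+\kappa\|v\|_2^2\le2\|v\|_t^2+1$. Since $\sigma^2\ge d\log T$, the lemma gives $|\sum_{s\le t}\xi_sv_{x_s}|\le C\sigma(\|v\|_t+1)$. Thus, with probability at least $1-1/T$, for all $0\le t\le T$,
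\begin{equation}\label{eqn-coercive}
\ell_t(\theta)\ge\|\theta-\mu\|_t^2/4-C\sigma^2\qquad\text{for all }\theta\in\Theta.
\end{equation}

Let $i$ be an optimal arm, so that $\Lambda_t(i)\le0$. If $\theta\in\Theta_k$, then $v=\theta-\mu$ has $v_k-v_i\ge\Delta_k$, and so $\|v\|_t^2\ge\min\{N_k(t),N_i(t)\}\Delta_k^2/2$. Whenever \eqref{eqn-coercive} holds at time $t$, it follows that
\[
Q_t(i)\ge\frac cK,\qquad Q_t(k)\le C\exp\Big(-\frac{\min\{N_k(t),N_i(t)\}\,\Delta_k^2}{8\sigma^2}\Big).
\]

Let $M(\eta)$ be the expected number of times $t<T$ at which \eqref{eqn-coercive} holds and $\Delta_{x_{t+1}}\ge\eta$. Fix an integer $l\ge1$. At most $Kl$ of these times have $N_{x_{t+1}}(t)<l$. In expectation, at most $Kl/c$ of them have $N_i(t)<l$, by the bound on $Q_t(i)$. The rest contribute at most $CKTe^{-l\eta^2/(8\sigma^2)}$.

For $\eta\ge\eta_0=2\sigma\sqrt{K\log K/T}$, choose $l=\lceil8\sigma^2\eta^{-2}\log(T\eta^2/\sigma^2)\rceil$ to get
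\[
M(\eta)\lesssim K+K\sigma^2\eta^{-2}\log(T\eta^2/\sigma^2).
\]
All gaps are at most $\sqrt{T/K}$, so $M$ vanishes beyond that point, and the failure of \eqref{eqn-coercive} costs at most $\sqrt{T/K}$. Therefore
\[
\EE[\cR(T)]\le\sqrt{T/K}+T\eta_0+\int_{\eta_0}^\infty M(\eta)\,d\eta\lesssim\sqrt{KT}+T\eta_0+\frac{K\sigma^2\log K}{\eta_0}\lesssim\sigma\sqrt{KT\log K}.\qed
\]

\section{Proofs of Section~\ref{sec-examples}}

Throughout this appendix, $L=\log T$.

\subsection{Proof of Theorem~\ref{thm-ball}}\label{sec-ball-proof}

Let $\tau$ be the first time $t$ with $\max_kQ_t(k)>3/K$. We will show that $\PP(\tau\le T)\le1/4$. Then $\EE N_1(T)\le3T/K+T/4\le T/2$, and the expected regret is at least $\Delta T/2$, as claimed.

\paragraph{Concentration.} Put $n_t=6t/K+2L$. We claim that, with probability at least $3/4$, every $t\le\min\{\tau,T\}$ satisfies
\begin{equation}\label{eqn-ball-event}
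\max_kN_k(t)\le n_t,\qquad\max_k|S_k(t)|\le3\sqrt{n_tL},\qquad\sum_{k\ge2}S_k(t)^2\ge\frac t4\ \text{ if }t\ge KL.
\end{equation}
The process $\exp(N_k(t)-6t/K)$, stopped at $\tau$, is a supermartingale. By Ville's inequality, the first bound fails with probability at most $KT^{-2}$. The second then follows from \eqref{eqn-gauss}.

For the third, fix $t\ge KL$, so that $n_t\le8t/K$, and write
\[
\sum_{k\ge2}S_k(t)^2=\sum_{s\le t:\,x_s\ne1}\xi_s^2+2\sum_{s\le t:\,x_s\ne1}S_{x_s}(s-1)\,\xi_s.
\]
Under the first bound, the first sum contains the first $\lceil3t/4\rceil$ terms of an i.i.d.\ $\chi_1^2$ sequence. It is thus at least $t/2$, outside an event of probability $e^{-ct}\le T^{-2}$. In the second sum, truncate the predictable coefficients at $3\sqrt{n_tL}$, which changes nothing under the second bound. Outside an event of probability $2T^{-4}$, the sub-Gaussian martingale inequality bounds the second term in absolute value by $18L\sqrt{tn_t}$. This is at most $t/4$ because $K\ge CL^2$. A union bound over $t$ proves the claim.

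\paragraph{The posterior stays spread out.} We show that \eqref{eqn-ball-event} at a time $t\le T$ implies
\begin{equation}\label{eqn-flat}
\Lambda_t(k)\le\min_j\Lambda_t(j)+1\qquad\text{for all }k\ge2.
\end{equation}
At any temperature of at least one, \eqref{eqn-flat} gives $\max_jQ_t(j)\le e/(K-1)\le3/K$. Hence $\tau>T$ on the event above, which finishes the proof.

Suppress $t$ from the notation. Up to an additive constant, $-\ell_t(\theta)$ equals
\[
F(\theta)=\sum_k\big[(S_k+N_k\mu_k)\theta_k-N_k\theta_k^2/2\big].
\]

\emph{Case 1: $t<KL$.} Here $n_t\le8L$, and $\|\theta\|_2\le3\Delta$ on $\Theta$. Thus $|F(\theta)|\lesssim\Delta\sqrt KL=c_2\sqrt{K^3/T}\le c_2$. Every $\Theta_k$ contains $0$, so \eqref{eqn-flat} holds for small $c_2$.

\emph{Case 2: $t\ge KL$.} Let $\hat\theta$ maximize $F$ over $\Theta$, and put $b=\hat\theta+\Delta e_1$. There is a Lagrange multiplier $\lambda\ge0$ such that
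\[
(N_k+\lambda)b_k=S_k\quad(k\ge2),\qquad(N_1+\lambda)b_1=S_1+2\Delta N_1.
\]
Since $\|b\|_2\le2\Delta$, \eqref{eqn-ball-event} gives $\sqrt t/2\le2\Delta(n_t+\lambda)$. Also $n_t\le8t/K\le(8c_2/L)\sqrt t/\Delta$. For small $c_2$ and large $C$, it follows that
\[
\lambda\ge\frac{\sqrt t}{8\Delta},\qquad\frac{n_t}\lambda\le\frac{64c_2}L\le\frac18,\qquad r:=\frac{3\sqrt{n_tL}}\lambda\le24\Delta\sqrt{8L/K}\le\frac\Delta4.
\]
Therefore $|\hat\theta_k|\le r$ for $k\ge2$, whereas $\hat\theta_1\le-\Delta+r+2\Delta n_t/\lambda\le-\Delta/2$. So the largest coordinate of $\hat\theta$ has an index $j\ge2$. For any $k\ge2$, exchanging coordinates $j$ and $k$ gives a point of $\Theta_k$. The exchange lowers $F$ by at most
\[
12r\sqrt{n_tL}+n_tr^2/2\lesssim n_tL/\lambda\lesssim c_2.
\]
This proves \eqref{eqn-flat} for small $c_2$.\qed

\subsection{Proof of Theorem~\ref{thm-linear}}\label{sec-linear-proof}

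In this proof, constants may depend on $d$. Write $f_\theta(x)=\phi(x)^\top\theta$ and $V_t=I_d+\sum_{s\le t}\phi(x_s)\phi(x_s)^\top$.

\paragraph{The instance.} By symmetry, assume that the set of decoys $D=\{0\}\times[0,1]^p$ has $q(D)\ge1/2$. For a constant $C_2\ge2$ to be chosen, put
\[
r=\min\big\{1,(\sigma^2L^2/T)^{1/(p+4)}\big\},\qquad\Delta=\frac{r^2}{C_2L},\qquad n=\frac{\sigma^2}{\Delta^2}.
\]
Averaging over the cube gives $z^*\in[0,1]^p$ such that $H=\{(1,z):\|z-z^*\|_2\le r\}$ has $q(H)\le(2r)^p$. Choose $\theta^*\in\Theta$ with
\[
f_{\theta^*}(0,z)=0,\qquad f_{\theta^*}(1,z)=\Delta-\|z-z^*\|_2^2.
\]
Lowering $\alpha_1$ by $\Delta$ gives a parameter $\theta^-\in\Theta$ under which every decoy is optimal.

\paragraph{Good times.} Apply Lemma~\ref{lem-selfnorm} with $\kappa=1$ and $\delta=1/8$. Since $\nu^2L\le\sigma^2$, $\sigma\ge1$ and $\Theta$ is bounded, with probability at least $7/8$ every $t\le T$ satisfies
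\begin{equation}\label{eqn-two-sided}
\tfrac14\|\theta-\theta^*\|_{V_t}^2-C\sigma^2\le\ell_t(\theta)\le\|\theta-\theta^*\|_{V_t}^2+C\sigma^2\qquad\text{for all }\theta\in\Theta.
\end{equation}
Call $t$ \emph{good} if \eqref{eqn-two-sided} holds and treatment 1 has been used at most $n$ times. At a good time, $\Lambda_t\ge-C\sigma^2$ everywhere. On $D$ we also have $\Lambda_t\le\ell_t(\theta^-)\le(n+1)\Delta^2+C\sigma^2\lesssim\sigma^2$. Consequently,
\begin{equation}\label{eqn-density}
Q_t(D)\ge c,\qquad\frac{dQ_t}{dq}(x)\lesssim e^{-\Lambda_t(x)/\sigma^2}\lesssim1,
\end{equation}
with constants that do not depend on $C_2$.

\paragraph{Counting uses of treatment 1.} Fix a good time. By \eqref{eqn-density}, $Q_t(H)\lesssim r^p$ and $Q_t(\Lambda_t>\sigma^2L)\lesssim1/T$. Any other decision $x\notin D$ is optimal under some $\theta$ with $\|\theta-\theta^*\|_{V_t}^2\lesssim\sigma^2L$. For every $x'\in D$, this $\theta$ satisfies
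\[
(\phi(x)-\phi(x'))^\top(\theta-\theta^*)\ge r^2-\Delta\ge r^2/2.
\]
Hence $\|\phi(x)\|_{V_t^{-1}}+\|\phi(x')\|_{V_t^{-1}}\ge2w$, where $w=cr^2/(\sigma\sqrt L)\le1$.

Let $E_t=\{x:\|\phi(x)\|_{V_t^{-1}}\ge w\}$. Either all of these other decisions lie in $E_t$, or $D\subseteq E_t$. In the latter case $Q_t(E_t)\ge c$. In both cases,
\[
Q_t(\mathcal X\setminus D)\lesssim r^p+1/T+Q_t(E_t).
\]
Each round with $x_{t+1}\in E_t$ multiplies $\det V_t$ by at least $1+w^2$, and $\det V_T\le(1+CT)^d$. There are thus at most $CL/w^2\lesssim\sigma^2L^2/r^4$ such rounds. Since $Tr^p\le\sigma^2L^2/r^4$, the expected number of uses of treatment 1 that follow good times is at most
\[
C\sigma^2L^2/r^4=Cn/C_2^2\le n/8
\]
for large $C_2$.

\paragraph{Final steps.} If \eqref{eqn-two-sided} always holds but some time is not good, then more than $n$ uses of treatment 1 follow good times. By Markov's inequality, all times are therefore good with probability at least $3/4$. Each decoy has gap $\Delta$ and $r\ge T^{-1/(p+4)}$, so \eqref{eqn-density} gives
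\[
\EE[\cR(T)]\gtrsim T\Delta\gtrsim T^{1-2/(p+4)}/L.
\]
Finally, $2/(p+4)=4/(d+4)$.\qed

\end{document}
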